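\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Rank}{\mathrm{Rank}\,}
\newcommand{\Ima}{\mathrm{Im}\,}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\sG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large\textbf{Realization of Arbitrary Linear Quantum Stochastic System Transfer Functions Using the Fewest Cavities and Squeezers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active devices are the costly part of an implementation of a Linear Quantum Stochastic System (LQSS). In existing realization methods their number may grow with the number of modes, and the feedback method of Grivopoulos and Petersen also needs spectral assumptions on the coupling matrix. We work in the usual model of lossless devices and delay-free connections. We show that every LQSS transfer function with $m$ channels and McMillan degree $2n$ is realized by $n$ passive 1-port cavities and at most $m+\min\{m,n\}$ squeezers, attached to one passive static network. The detunings, the nonzero couplings and the nonzero squeezing parameters may all be fixed in advance. The bound is attained for all $m$ and $n$, and for every $m$ some stable system needs $2m$ squeezers. For each individual transfer function, we express the least number of squeezers as the minimum rank of an explicit matrix function, and prove that extra modes never lower it. Computing this number is NP-hard, whereas a realization meeting the bound is found from one eigenvalue problem. Two examples illustrate the method.
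\end{abstract}

\section{Introduction}
\label{sec:intro}

Networks of optical cavities, parametric amplifiers and static optical devices are modelled by Linear Quantum Stochastic Systems (LQSSs) \cite{gjn10}. The same models arise as the outcome of coherent controller design \cite{jnp08}, and must then be turned into hardware. Passive devices, such as beam splitters and empty cavities, work without a pump. Active ones, such as squeezers, need a pump and a nonlinear medium, so one would like to use as few of them as possible.

Following \cite{gp15}, we distinguish \emph{strict realization}, in which the state equations of a given LQSS are to be reproduced, from \emph{transfer function realization}, in which only its input-output map matters. Strict realizations were obtained in \cite{njd09,nur10a} from one-mode oscillators coupled directly or through feedback. Cascade realizations of the transfer function were obtained for passive systems in \cite{nur10b,pet11}, and for generic systems in \cite{ngp16}. In the non-passive case, each oscillator in these constructions may need active devices of its own.

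Grivopoulos and Petersen \cite{gp15}, see also \cite{gnp16}, realize the transfer function of an $n$-mode, $m$-channel LQSS by $n$ cavities and three static networks, placed at the input, at the output, and in a feedback loop. Their result \cite[Theorems 3 and 4]{gp15} assumes that the coupling matrix $N$ satisfies $\Ker N^{\flat}N=\Ker N$ and that $N^{\flat}N$ is diagonalizable, and they treat some further cases separately. The three networks contain up to $n+2m$ squeezers. In addition, the negative and the non-real eigenvalues of $N^{\flat}N$ call for cavities with active ports. A more general canonical form for $N$, such as that of \cite{wol08}, would not by itself change this count.

Here we remove the assumptions on $N$ and make the count optimal. Throughout, devices are lossless, connections have no delay, and a realization has no external channels other than the $m$ prescribed ones. Let $G$ be any LQSS transfer function, of McMillan degree $2n$. We define an integer $q(G)$ by a rank minimization, and prove the following (Theorems \ref{thm:main} and \ref{thm:sharp}). Every well-posed network of passive devices and squeezers that realizes $G$ has at least $n$ modes and at least $q(G)$ squeezers. Conversely, any $n$ passive 1-port cavities and any $q(G)$ nontrivial squeezers realize $G$ when attached to a suitable passive static network. Moreover,
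\[ q(G)\le m+\min\{m,n\}, \]
and equality occurs for all $m$ and $n$. In particular, two squeezers suffice for every single-channel system, whatever its order, and some stable single-channel systems need both. The main tool is a choice of mode coordinates determined by the right half-plane zeros of one block of $G$. It takes the place of the SVD-like decomposition in \cite{gp15}.

Several earlier results are close in spirit. For static systems, the least number of squeezers is given by the Bloch--Messiah reduction \cite{bra05}. Passive feedback is known to change the effective strength of a squeezer \cite{gw09}. A single active element can squeeze or entangle many modes \cite{zv21,ans26}, and numerical searches have been used to minimize active couplings in particular devices \cite{lpm24}. The classical counterpart of our bound is Sandberg's theorem that an RC network with $m$ controlled sources can realize any $m\times m$ real rational admittance \cite{san61}. We are not aware of an earlier bound independent of $n$ for general LQSSs.

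Section \ref{sec:background} fixes the notation and the network model. Section \ref{sec:strict} solves the strict problem, which is the simpler one, and Section \ref{sec:tf} solves the transfer function problem. The three longer proofs are in the Appendix.

\section{Background Material}
\label{sec:background}

\subsection{Notation and terminology}

We use the conventions of \cite{gp15}, with a few additions.
\begin{enumerate}
\item $X^{\#}$, $X^{\top}$ and $X^{\dag}$ are the entrywise conjugate, the transpose and the adjoint of $X$. The conjugate of a scalar $z$ is $z^*$. For a vector of operators, $\check a=\bigl(\begin{smallmatrix}a\\ a^{\#}\end{smallmatrix}\bigr)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
\item $J=\diag(I,-I)$, $\Sigma=\bigl(\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\bigr)$, and $X^{\flat}=JX^{\dag}J$. The upper-left and upper-right blocks of a matrix $X$ of even dimensions are $X_1$ and $X_2$. The matrix is \emph{doubled-up} if $\Sigma X\Sigma=X^{\#}$. A square doubled-up matrix with $X^{\flat}X=I$ is \emph{Bogoliubov}. In that case $X_1X_1^{\dag}=I+X_2X_2^{\dag}$, so $X_1$ is invertible.
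\item The upper and lower halves of $x\in\mathbb{C}^{2k}$ are $x_+$ and $x_-$. In every dimension we put $E_+=\{x:x_-=0\}$ and $E_-=\{x:x_+=0\}$. The \emph{conjugate} of $x$ is $\bar x=\Sigma x^{\#}$. A matrix is doubled-up exactly when it commutes with this conjugation.
\item We use the Hermitian form $\langle x,x'\rangle=x^{\dag}Jx'$ and the nondegenerate skew-symmetric bilinear form
\[ \omega(x,x')=\langle\bar x,x'\rangle=x^{\top}\Sigma Jx'. \]
Note that $\langle\bar x,\bar x\rangle=-\langle x,x\rangle$. A subspace is \emph{positive} (\emph{negative}) if $\langle\cdot,\cdot\rangle$ is positive (negative) definite on it, and \emph{isotropic} if $\omega$ vanishes on it. Both $E_+$ and $E_-$ are isotropic.
\item A \emph{polarization} of $\mathbb{C}^{2n}$ is a positive isotropic subspace of dimension $n$. Polarizations are the graphs $\{x:x_-=Zx_+\}$ with $Z=Z^{\top}$ and $\|Z\|<1$. They are also the subspaces $WE_+$ with $W$ Bogoliubov: if the columns of $Y$ are a $J$-orthonormal basis of a polarization, take $W=[Y\ \,\Sigma Y^{\#}]$.
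\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}

An LQSS $\sG=(A,B,C,D)$ with $n\ge0$ modes and $m$ channels obeys the equations
\begin{equation}\label{eq:lqss}
\begin{gathered}
d\check a=A\check a\,dt+B\,d\check{\mathcal U},\qquad d\check{\mathcal Y}=C\check a\,dt+D\,d\check{\mathcal U},\\
A=-\imath JM-\tfrac12N^{\flat}N,\qquad B=-N^{\flat}S,\qquad C=N,\qquad D=S,
\end{gathered}
\end{equation}
where $M$ is Hermitian and doubled-up, $N$ is doubled-up, and $S$ is Bogoliubov \cite{gjn10,gp15}. Its transfer function is $G(s)=D+C(sI-A)^{-1}B$. We call $\sG$ \emph{minimal} if it is controllable and observable, and \emph{stable} if $A$ is Hurwitz.

A \emph{signal} of $\sG$ is a quadruple $(x,u,v,y)$ of complex vectors with $v=Ax+Bu$ and $y=Cx+Du$. The halves of these vectors are independent variables, and the conjugate of a signal is a signal. Doubled-up matrices $A,B,C,D$ have the form (\ref{eq:lqss}) if and only if $A+A^{\flat}+C^{\flat}C=0$, $B=-C^{\flat}D$ and $D^{\flat}D=I$. Equivalently, any two signals satisfy the \emph{balance identity}
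\begin{equation}\label{eq:balance}
\langle x,v'\rangle+\langle v,x'\rangle+\langle y,y'\rangle=\langle u,u'\rangle .
\end{equation}
Conjugating the first signal gives the equivalent form
\begin{equation}\label{eq:obalance}
\omega(x,v')+\omega(v,x')+\omega(y,y')=\omega(u,u').
\end{equation}

We define the \emph{active rank} of $\sG$ by
\begin{equation}\label{eq:rank}
r(\sG)=\Rank\begin{pmatrix}A_2&B_2\\ C_2&D_2\end{pmatrix}.
\end{equation}
It vanishes exactly for passive systems, and it depends on the mode coordinates. A Bogoliubov matrix $W$ yields the LQSS $\sG_W=(W^{\flat}AW,W^{\flat}B,CW,D)$, which has the same transfer function. For a polarization $L$, let
\[ K(\sG,L)=\{(x,u)\in L\oplus E_+:\ Ax+Bu\in L,\ \ Cx+Du\in E_+\}. \]
For $L=E_+$ this is the kernel of the entrywise conjugate of the matrix in (\ref{eq:rank}). Hence
\begin{equation}\label{eq:rankK}
r(\sG_W)=n+m-\dim K(\sG,WE_+).
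\end{equation}

\subsection{Linear Optical Devices and Networks}

Our realizations use three kinds of devices.
\begin{enumerate}
\item \textbf{The multi-beam splitter} is the static LQSS $\mathcal Y=\Pi\,\mathcal U$, with $\Pi$ unitary. It can be assembled from beam splitters and phase shifters \cite{rzbb94}.
\item \textbf{The passive 1-port cavity} has $M=\Delta I_2$, $N=\sqrt\kappa\,I_2$ and $S=I_2$, with $\Delta\in\mathbb R$ and $\kappa>0$.
\item \textbf{The squeezer} is, up to phase shifts, the static LQSS with $S=\bigl(\begin{smallmatrix}\cosh\rho&\sinh\rho\\ \sinh\rho&\cosh\rho\end{smallmatrix}\bigr)$ and $\rho>0$.
\end{enumerate}
Their active ranks are $0$, $0$ and $1$. Our lower bounds also allow other devices, such as a degenerate parametric amplifier (active rank $1$) or a cavity with a purely active port (active rank $2$).

A \emph{network} is a finite collection of LQSSs in which some output channels are connected, one to one, to input channels. The other channels are external. A \emph{network signal} consists of a signal of each component, such that connected inputs and outputs agree. We denote by $x,v$ the collected mode vectors, and by $u,y$ the external inputs and outputs. The network is \emph{well-posed} if the only network signal with $x=0$ and $u=0$ is zero. This is the usual invertibility condition for the algebraic loops \cite{gjn10}. The connection equations form a square linear system, so in a well-posed network each $(x,u)$ determines exactly one network signal, in a way that commutes with conjugation.

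When we add the balance identities of the components, the terms of the connected channels cancel. Thus (\ref{eq:balance}) holds for any two network signals, whether or not the network is well-posed. In particular, a well-posed network is an LQSS.

\section{Strict Realization of Linear Quantum Stochastic Systems}
\label{sec:strict}

We begin with fixed mode coordinates, and show that the number of squeezers needed is the active rank. The lower bound is a dimension count.

\begin{lemma}\label{lem:sub}
The active rank of a well-posed network is at most the sum of the active ranks of its components.
\end{lemma}
\textbf{Proof:} Let the network have $n$ modes, $m$ external channels and $\ell$ connections, and let $\sigma$ be the sum in question. By (\ref{eq:rankK}), the collections of component signals whose vectors all lie in $E_+$ form a space of dimension $n+m+\ell-\sigma$. On this space each connection imposes one scalar equation. The solutions are network signals, and they form a space of dimension at least $n+m-\sigma$. By well-posedness, they are determined by $(x,u)$. The claim now follows from (\ref{eq:rankK}). $\blacksquare$

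\medskip
For the converse, fix an LQSS $\sG$, and put $k=n+m$ and $r=r(\sG)$. We parametrize its signals by $\xi=(x,u)$, which ranges over a space of dimension $2k$. The squeezers must account for the rate at which $\sG$ produces quanta. This rate is the Hermitian form
\begin{equation}\label{eq:h}
\begin{aligned}
h(\xi,\xi')&=x_+^{\dag}v'_++v_+^{\dag}x'_++y_+^{\dag}y'_+-u_+^{\dag}u'_+\\
&=x_-^{\dag}v'_-+v_-^{\dag}x'_-+y_-^{\dag}y'_--u_-^{\dag}u'_- ,
\end{aligned}
\end{equation}
where the two lines agree by (\ref{eq:balance}). We shall also use the conjugate of $K(\sG,E_+)$,
\[ \bar K=\{\xi:\ x_+=v_+=0,\ \ u_+=y_+=0\},\qquad \dim\bar K=k-r. \]

\begin{lemma}\label{lem:inertia}
The form $h$ has at most $r$ positive and at most $r$ negative squares. Moreover,
\[ h(\xi,\xi)=\sum_{j=1}^r\big(|\varphi_j(\xi)|^2-|\psi_j(\xi)|^2\big) \]
for linear functionals satisfying $\varphi_j(\bar\xi)=\varphi_j(\xi)^*$ and $\psi_j(\bar\xi)=\psi_j(\xi)^*$.
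\end{lemma}
\textbf{Proof:} By the first line of (\ref{eq:h}), $h(\xi,\cdot)=0$ for $\xi\in\bar K$. By the second line, $h\ge0$ on the subspace $\{x_-=0,\,u_-=0\}$, and $h\le0$ on the subspace $\{x_-=0,\,y_-=0\}$. Each has dimension at least $k$. Each meets $\bar K$ trivially, the second because $D$ is invertible. Adding $\bar K$ to them, we obtain subspaces of codimension at most $r$ on which $h\ge0$ and $h\le0$, respectively. This proves the first claim.

Comparing the two lines of (\ref{eq:h}) also gives $h(\bar\xi,\bar\xi')=h(\xi,\xi')^*$. So $h$ is real and symmetric on the real space $\{\xi=\bar\xi\}$, whose complexification is the whole space. We diagonalize it there, and add zero functionals if necessary. $\blacksquare$

\medskip
Now take any $n$ passive 1-port cavities and any $r$ squeezers. Let $\Gamma=\diag(\sqrt{\kappa_1},\ldots,\sqrt{\kappa_n})$, $\Delta=\diag(\Delta_1,\ldots,\Delta_n)$, $\rho=\diag(\rho_1,\ldots,\rho_r)$, and $R=\bigl(\begin{smallmatrix}\cosh\rho&\sinh\rho\\ \sinh\rho&\cosh\rho\end{smallmatrix}\bigr)$. As in classical reactance extraction \cite{av73}, we attach all of these devices to a single static network:
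\begin{equation}\label{eq:net}
\begin{aligned}
da&=-(\imath\Delta+\tfrac12\Gamma^2)\,a\,dt-\Gamma\,d\mathcal U_c,\\
d\mathcal Y_c&=\Gamma a\,dt+d\mathcal U_c,\\
\check{\mathcal Y}_s&=R\,\check{\mathcal U}_s,
\end{aligned}
\qquad\qquad
\begin{pmatrix}\mathcal Y\\ \mathcal U_c\\ \mathcal U_s\end{pmatrix}=\Pi\begin{pmatrix}\mathcal U\\ \mathcal Y_c\\ \mathcal Y_s\end{pmatrix}.
\end{equation}
The subscripts $c$ and $s$ refer to the cavities and the squeezers. To find $\Pi$, we prescribe all internal fields as linear functions of $\xi$, and check that the fields entering and leaving $\Pi$ have equal norms. This is a ``lurking isometry'' argument, familiar from interpolation theory \cite{am02}.

The cavity equations dictate the cavity inputs $p$ and outputs $w$:
\begin{equation}\label{eq:pw}
p_\pm=-\Gamma^{-1}\big(v_\pm+(\tfrac12\Gamma^2\pm\imath\Delta)x_\pm\big),\qquad w_\pm=\Gamma x_\pm+p_\pm .
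\end{equation}
For the squeezer inputs $f$ and outputs $g$, we choose
\begin{equation}\label{eq:fg}
(f_\pm)_j=\frac{e^{-\rho_j/2}\varphi_j\pm\imath e^{\rho_j/2}\psi_j}{\sqrt{2\sinh\rho_j}},\qquad
(g_\pm)_j=\frac{e^{\rho_j/2}\varphi_j\pm\imath e^{-\rho_j/2}\psi_j}{\sqrt{2\sinh\rho_j}} .
\end{equation}
Then $g=Rf$, and the maps from $\xi$ to $p,w,f,g$ commute with conjugation. Expanding the squares gives
\[ |p_+|^2-|w_+|^2=2\Re(x_+^{\dag}v_+),\qquad |g_+|^2-|f_+|^2=h(\xi,\xi). \]
By (\ref{eq:h}), the linear maps into $\mathbb C^{k+r}$ defined by
\[ \Phi_{in}\xi=(u_+,w_+,g_+),\qquad \Phi_{out}\xi=(y_+,p_+,f_+) \]
therefore satisfy $|\Phi_{in}\xi|=|\Phi_{out}\xi|$. It follows from (\ref{eq:pw}) that
\begin{equation}\label{eq:inK}
u_+=y_+=0\ \text{ and }\ w_+=p_+=0\quad\Longrightarrow\quad\xi\in\bar K .
\end{equation}
Hence the common kernel of $\Phi_{in}$ and $\Phi_{out}$ lies in $\bar K$. Its dimension is at least $2k-(k+r)=\dim\bar K$. So the kernel equals $\bar K$, and both maps are onto. There is thus a unique unitary matrix $\Pi$ with
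\begin{equation}\label{eq:Pi}
\Pi\,\Phi_{in}=\Phi_{out}.
\end{equation}
Applying (\ref{eq:Pi}) to $\bar\xi$ shows that the lower halves are related by $\Pi^{\#}$. Consequently, every signal of $\sG$ extends to a network signal of (\ref{eq:net}).

It remains to check that the network is well-posed. Consider an arbitrary network signal with $x=0$ and $u=0$, and call its other vectors $v,y,p,w,f,g$. We pair it in (\ref{eq:balance}) with the network signal built from any $\xi'$, and get $\langle v,x'\rangle+\langle y,y'\rangle=0$. Since $D$ is invertible, $(x',y')$ is arbitrary. So $v=0$ and $y=0$, and the cavity equations give $p=w=0$. Thus $\Pi(0,0,g_+)=(0,0,f_+)$. Choose $\xi''$ with $\Phi_{in}\xi''=(0,0,g_+)$. Then $\Phi_{out}\xi''=(0,0,f_+)$, so $\xi''\in\bar K$ by (\ref{eq:inK}), and therefore $g_+=f_+=0$. The same argument for the conjugate signal gives $g_-=f_-=0$. Together with Lemma \ref{lem:sub}, this proves the following theorem.

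\begin{theorem}\label{thm:strict}
Let $\sG$ be any LQSS with $n$ modes and active rank $r$. For any $n$ passive 1-port cavities and any $r$ squeezers, the network (\ref{eq:net}) with $\Pi$ given by (\ref{eq:Pi}) is well-posed, and its state equations are those of $\sG$. No well-posed network of passive devices and fewer than $r$ squeezers has these state equations.
\end{theorem}

\begin{example}
Take the degenerate parametric amplifier with $M=\frac12\bigl(\begin{smallmatrix}0&\imath\\ -\imath&0\end{smallmatrix}\bigr)$, $N=\sqrt2\,I_2$ and $S=I_2$. Here $r=1$ and $h(\xi,\xi)=\Re(x_+^*x_-)$, so we may set $\varphi_1=(x_++x_-)/2$ and $\psi_1=(x_+-x_-)/(2\imath)$. Suppose that the available devices have $\kappa=2$, $\Delta=0$ and $e^{\rho}=3$. Then $y_+=u_++\sqrt2\,x_+$, and (\ref{eq:pw}) and (\ref{eq:fg}) give
\[ p_+=u_+-\frac{x_-}{\sqrt8},\quad w_+=u_++\frac{4x_+-x_-}{\sqrt8},\quad f_+=\frac{2x_+-x_-}{\sqrt8},\quad g_+=\frac{2x_++x_-}{\sqrt8}. \]
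The solution of (\ref{eq:Pi}) is
\[ \Pi=\frac13\left(\begin{array}{rrr}1&2&2\\ 2&1&-2\\ -2&2&-1\end{array}\right). \]
\end{example}

\section{Transfer Function Realization of Linear Quantum Stochastic Systems}
\label{sec:tf}

The active rank can be as large as $n+m$. When only the transfer function is prescribed, we can try to lower it by adding hidden modes or by changing the mode coordinates. We need one result about each possibility. The first says that hidden modes are of no use.

\begin{theorem}\label{thm:reduce}
For every LQSS $\sG$, there is a minimal LQSS $\sG'$ with the same transfer function and with $r(\sG')\le r(\sG)$. The minimal LQSSs with this transfer function are exactly the systems $\sG'_W$, with $W$ Bogoliubov.
\end{theorem}
Minimal LQSS realizations and their uniqueness are known from \cite{gz15,zgpg18,lg17}; what we add is the inequality. The Appendix contains a complete proof.

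The second result supplies good coordinates. Its proof is the invariant subspace argument for algebraic Riccati equations \cite{lr95}. The choice of subspace is motivated by the fact that a fully monitored linear quantum system settles into a pure Gaussian state \cite{wd05}.

\begin{theorem}\label{thm:coord}
Let $\sG$ be a minimal LQSS with $n$ modes and $m$ channels, and let
\[ H=A-B\begin{pmatrix}D_1^{-1}&0\\ 0&0\end{pmatrix}C \]
be the zero dynamics matrix of the block $G_1(s)$. Then $H$ has no eigenvalue on the imaginary axis, and its spectral subspace $L$ for the open right half-plane is a polarization. If $W$ is Bogoliubov with $WE_+=L$, then $r(\sG_W)\le m+\min\{m,n\}$.
\end{theorem}
\textbf{Proof:} For each $x$ there is exactly one signal with $u\in E_+$ and $y\in E_-$. It has $u_+=-D_1^{-1}(Cx)_+$ and $v=Hx$. Denote its input and output by $u(x)$ and $y(x)$. For such signals, (\ref{eq:balance}) and (\ref{eq:obalance}) read
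\begin{align}
\langle x,Hx\rangle+\langle Hx,x\rangle&=|u(x)|^2+|y(x)|^2,\label{eq:H1}\\
\omega(x,Hx')+\omega(Hx,x')&=0.\label{eq:H2}
\end{align}
If $Hx=\imath\theta x$ with $\theta$ real, then (\ref{eq:H1}) gives $u(x)=y(x)=0$. So $Ax=\imath\theta x$ and $Cx=0$, and $x=0$ by observability. By (\ref{eq:H2}), $H$ is similar to $-H^{\top}$. Hence $\dim L=n$.

For $x\in L$, the trajectory $x(t)=e^{tH}x$ decays exponentially as $t\to-\infty$. The form $\omega$ is constant along pairs of trajectories by (\ref{eq:H2}), so $L$ is isotropic. Integrating (\ref{eq:H1}) gives
\[ \langle x,x\rangle=\int_{-\infty}^0\big(|u(x(t))|^2+|y(x(t))|^2\big)\,dt . \]
If the integral vanishes, then $\dot x(t)=Ax(t)$ and $Cx(t)=0$ for $t\le0$, which forces $x=0$. Thus $L$ is a polarization.

Finally, the condition $y(x)=0$ consists of only $m$ scalar equations, because $y(x)\in E_-$. For each of its solutions $x\in L$, we have $Hx\in L$, and so $(x,u(x))\in K(\sG,L)$. Hence $\dim K(\sG,L)\ge\max\{n-m,0\}$, and (\ref{eq:rankK}) gives the bound. $\blacksquare$

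\medskip
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G$ be the transfer function of an arbitrary LQSS with $m$ channels. Let $\sG=(A,B,C,D)$ be a minimal LQSS with transfer function $G$, and let $n$ be its number of modes, so that $G$ has McMillan degree $2n$. Define
\begin{equation}\label{eq:q}
q(G)=\min_{Z=Z^{\top},\ \|Z\|<1}\Rank\begin{pmatrix}A_2^{\#}+A_1^{\#}Z-ZA_1-ZA_2Z&\ B_2^{\#}-ZB_1\\[.3em] C_2^{\#}+C_1^{\#}Z&\ D_2^{\#}\end{pmatrix}.
\end{equation}
This number depends only on $G$, and the following statements hold.
\begin{enumerate}
\item Every well-posed network with transfer function $G$ has at least $n$ modes, and the active ranks of its components add up to at least $q(G)$. In particular, if it consists of passive devices and squeezers, it contains at least $q(G)$ squeezers.
\item For any $n$ passive 1-port cavities and any $q(G)$ squeezers, there is a unitary $\Pi$ for which the network (\ref{eq:net}) is well-posed and has transfer function $G$.
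\item $q(G)\le m+\min\{m,n\}$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Let $L$ be the graph of $Z$. For $(x,u)\in L\oplus E_+$, the matrix in (\ref{eq:q}) maps $(x_+,u_+)$ to $(v_--Zv_+,\,y_-)$. Its kernel is therefore isomorphic to $K(\sG,L)$, and (\ref{eq:rankK}) gives $q(G)=\min_W r(\sG_W)$. By Theorem \ref{thm:reduce}, this is the least active rank of any LQSS with transfer function $G$, minimal or not. Statement 1 follows from Lemma \ref{lem:sub} and the definition of the McMillan degree. Statement 2 is Theorem \ref{thm:strict} for a minimizing $\sG_W$, and statement 3 is Theorem \ref{thm:coord}. $\blacksquare$

\medskip
The bound in statement 3 cannot be lowered, and its $n$-independent form $2m$ cannot be lowered even for stable systems.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $G$ be an LQSS transfer function, and let $s$ not be a pole of $G$. Then $\Rank G_2(s)\le q(G)$. If $\Re s\ge0$, then at most $q(G)$ singular values of $G(s)$ exceed $1$.
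\item For all $m\ge1$ and $n\ge0$, some LQSS transfer function with $m$ channels and McMillan degree $2n$ has $q(G)=m+\min\{m,n\}$.
\item For every $m\ge1$, some stable LQSS with $m$ channels and $3m(m+1)$ modes has $q(G)=2m$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Take a minimal realization with active rank $r=q(G)$. Its signals with $v=sx$ are determined by $u$, and satisfy $y=G(s)u$. On $\bar K$, the condition $v=sx$ consists of $n$ scalar equations. This leaves a space of inputs $u\in E_-$, of dimension at least $m-r$, on which $G_2(s)u_-=y_+=0$. So $\Rank G_2(s)\le r$. Next, adding the two lines of (\ref{eq:h}) for a signal with $v=sx$ gives
\[ 2h(\xi,\xi)=2\,\Re s\,|x|^2+|G(s)u|^2-|u|^2 . \]
For $\Re s\ge0$, this is positive definite as $u$ ranges over the span of the right singular vectors with singular value greater than $1$. Lemma \ref{lem:inertia} completes the proof of statement 1.

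For statement 2, note that the cavity with $M=0$, $N=\sqrt2\,\Sigma$ and $S=I_2$ has transfer function $\frac{s+1}{s-1}I_2$. Let $j=\min\{m,n\}$. Distribute $n$ such cavities over $j$ separate channels, in cascade and with at least one on each. Put a squeezer on each of the other $m-j$ channels. The resulting $G$ has degree $2n$, and $G(2)$ has $2j+(m-j)$ singular values greater than $1$. Statement 1 and Theorem \ref{thm:main} give $q(G)=m+j$. Statement 3 is proved in the Appendix. $\blacksquare$

\begin{example}
We return to the system of \cite[Example 5]{gp15}, which has $n=m=2$, $S=I_4$, and
\[ M=\left(\begin{array}{rrrr}2&1&0&-1\\ 1&2&-1&0\\ 0&-1&2&1\\ -1&0&1&2\end{array}\right),\qquad
N=\left(\begin{array}{rrrr}0&1&2&0\\ -1&2&1&-1\\ 2&0&0&1\\ 1&-1&-1&2\end{array}\right). \]
The realization given there uses three active 2-channel static networks, that is, six squeezers, and a cavity with an active port. We show that $q(G)=2$.

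The system is minimal because $N$ is invertible. In any mode coordinates, the matrix in (\ref{eq:rank}) has the form $\bigl(\begin{smallmatrix}A_2&N_2^{\top}\\ N_2&0\end{smallmatrix}\bigr)$, and $A_2$ has the same diagonal as $-\imath M_2$. A rank below $2$ would force $N_2=0$, and then the spectrum of $N^{\flat}N$ would be nonnegative. But this spectrum does not depend on the coordinates, and it equals $\{\pm2\sqrt2\}$. So $q(G)\ge2$.

Now let $x=(1,\,b,\,-3-b,\,-2)^{\top}$, with $b=-6-\sqrt{22}$. Then
\[ (Nx)_-=0,\qquad x^{\top}\Sigma Mx=-2(b^2+12b+14)=0,\qquad \langle x,x\rangle=-12-6b>0 . \]
Take a Bogoliubov matrix $W$ whose first column is a multiple of $x$. In $\sG_W$, the first column of $N_2$ and the first diagonal entry of $M_2$ vanish. All nonzero entries of the matrix in (\ref{eq:rank}) then lie in its second row or its second column, so its rank is at most $2$. Two passive cavities, two squeezers and one multi-beam splitter therefore realize $G$.
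\end{example}

We close with some remarks.
\begin{enumerate}
\item One fixed set of $n$ cavities and $m+\min\{m,n\}$ squeezers serves for all LQSS transfer functions with $m$ channels and degree $2n$. Only $\Pi$ has to be changed. A squeezer that is not needed is closed on itself through a phase shift of $\pi$, which is well-posed because its matrix has positive eigenvalues.

\item If the cavities are identical, the number of beam splitters can be made linear in $n$. Put $d=m+q(G)\le3m$, and list the cavity ports last. Conjugating $\Pi$ by $\diag(I_d,U)$, with $U$ unitary, only changes the mode coordinates. By Householder reflections, we can choose $U$ so that $\Pi_{ij}=0$ for $i>j+d$. Givens rotations then reduce $\Pi$ to a diagonal matrix, with at most $\min\{d,\,d+n-j\}$ rotations for column $j$. So $nd+d(d-1)/2$ beam splitters suffice, together with phase shifters.

\item The network in Theorem \ref{thm:main} is a minimal realization, so it is internally stable whenever the poles of $G$ lie in the open left half-plane. Like the network of \cite{gp15}, it has static active devices inside instantaneous loops. We make no claim about its sensitivity to delays or losses.

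\item Theorems \ref{thm:strict} and \ref{thm:coord} require only standard linear algebra. If $G_2(s)$ is invertible for some $s$, then $q(G)\ge m$ by Theorem \ref{thm:sharp}, so this construction uses at most twice the optimal number of squeezers. An efficient general method for the exact optimum should not be expected, in view of the following result, which is proved in the Appendix.
\begin{theorem}\label{thm:np}
Given a minimal LQSS whose matrices have rational real and imaginary parts, with $m$ and $n$ part of the input, it is NP-hard to decide whether $q(G)=m$.
\end{theorem}
\end{enumerate}

\section*{Appendix}

We prove Theorem \ref{thm:reduce}, the last statement of Theorem \ref{thm:sharp}, and Theorem \ref{thm:np}. For a subspace $X$, let $X^{\omega}=\{x:\omega(x',x)=0\text{ for all }x'\in X\}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:reduce}:} Suppose that $\sG$ has $n$ modes and is not observable. We shall remove one or two modes by a linear symplectic reduction, without increasing the active rank.

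First, let $X$ be any $A$-invariant subspace of $\Ker C$. For $x'\in X$, the quadruple $(x',0,Ax',0)$ is a signal. Pairing it with an arbitrary signal in (\ref{eq:obalance}), we find that
\begin{equation}\label{eq:inv}
AX^{\omega}\subseteq X^{\omega},\qquad \Ima B\subseteq X^{\omega}.
\end{equation}
Now choose an eigenvector $x_0$ of $A$ in $\Ker C$. Its conjugate is another such eigenvector, so we may assume that $\langle x_0,x_0\rangle\le0$. Recall that $\omega(\bar x_0,x_0)=\langle x_0,x_0\rangle$. We define subspaces $X$ and $V$ in two cases.
\begin{enumerate}
\item[(a)] If $\langle x_0,x_0\rangle<0$, let $X=\Span\{x_0\}$ and $V=\Span\{x_0,\bar x_0\}^{\omega}$.
\item[(b)] If $\langle x_0,x_0\rangle=0$, let $X=\Span\{x_0,\bar x_0\}$. Then $X$ is isotropic, and both $X$ and $X^{\omega}$ are invariant under conjugation. Let $V$ be a conjugation-invariant complement of $X$ in $X^{\omega}$.
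\end{enumerate}
Put $d=\dim X$. In both cases $X$ is an $A$-invariant subspace of $\Ker C$ on which $\langle x,x\rangle\le0$. Also, $X^{\omega}=X\oplus V$, where $V$ has dimension $2(n-d)$, is invariant under conjugation, and is $J$-orthogonal to $X$. The projection $\pi:X^{\omega}\to V$ along $X$ therefore satisfies
\begin{equation}\label{eq:pi}
\omega(\pi x,\pi x')=\omega(x,x'),\qquad \langle\pi x,\pi x\rangle\ge\langle x,x\rangle .
\end{equation}

By (\ref{eq:inv}), we can define a system on $V$ by $\sG'=(\pi A|_V,\ \pi B,\ C|_V,\ D)$. If $(x,u,v,y)$ is a signal of $\sG$ with $x\in X^{\omega}$, then $(\pi x,u,\pi v,y)$ is a signal of $\sG'$, and every signal of $\sG'$ arises in this way. Hence the two systems have the same Markov parameters $CA^jB$, and $\sG'$ satisfies (\ref{eq:obalance}). The maps of $\sG'$ commute with conjugation. In case (b), this holds because $\pi$ does. In case (a), it holds because $AV\subseteq V$ and $\Ima B\subseteq V$, by (\ref{eq:inv}) applied to $\Span\{x_0,\bar x_0\}$.

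Let $L=\pi(E_+\cap X^{\omega})$. By (\ref{eq:pi}), $\pi$ is injective on $E_+\cap X^{\omega}$, and $L$ is positive and isotropic, with $\dim L\ge n-d$. Its conjugate $\bar L\subseteq V$ is negative and $J$-orthogonal to $L$. So $\dim L=n-d$ and $V=L\oplus\bar L$. A $J$-orthonormal basis of $L$, followed by its conjugate, identifies $V$ with $\mathbb C^{2(n-d)}$. This identification preserves both forms and the conjugation, and takes $L$ to $E_+$. It makes $\sG'$ an LQSS.

The pairs $(x,u)\in K(\sG,E_+)$ with $x\in X^{\omega}$ form a subspace of codimension at most $d$ in $K(\sG,E_+)$. For each of them, $v\in E_+\cap X^{\omega}$. So $(x,u)\mapsto(\pi x,u)$ maps this subspace injectively into $K(\sG',L)$, and
\[ r(\sG')\le(n-d)+m-\big(\dim K(\sG,E_+)-d\big)=r(\sG). \]

After finitely many such steps, we reach an observable LQSS. It is also controllable. Indeed, if $A^{\flat}x=\lambda x$ and $B^{\flat}x=0$, then $Cx=0$ because $B^{\flat}=-D^{\flat}C$. So $Ax=-A^{\flat}x-C^{\flat}Cx=-\lambda x$, and $x=0$.

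Finally, two minimal LQSSs with the same transfer function are related by a unique similarity $T$. Since $\Sigma T^{\#}\Sigma$ is also such a similarity, $T$ is doubled-up. Let $T$ map the states of $(A,B,C,D)$ to those of the other system, and put $\Xi=T^{\dag}JT-J$. Subtracting the two balance identities gives $\Xi B=0$ and $\Xi A=-A^{\dag}\Xi$. So $\Xi A^jB=0$ for all $j$, and $\Xi=0$ by controllability. Thus $T$ is Bogoliubov. $\blacksquare$

\medskip
For stable systems, the lower bound comes from the following constraint on realizations with fewer than $2m$ squeezers.

\begin{lemma}\label{lem:schur}
Let $G$ be the transfer function of a stable LQSS with $m$ channels, and suppose that $q(G)<2m$. Then there is an analytic $m\times m$ matrix function $F(z)$ on the open unit disc, with $\|F(z)\|\le1$, such that
\[ \det\Big(G_1(s)-F\big(\tfrac{s-1}{s+1}\big)\Big)=0\quad\text{for every real }s>0\text{ with }G_2(s)=0. \]
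\end{lemma}
\textbf{Proof:} Realize $G$ by (\ref{eq:net}), with $r=q(G)$ squeezers, $\Gamma=\sqrt2\,I$ and $\Delta=0$. This realization is minimal, hence stable. For signals with $v=sx$, the cavity equations are equivalent to $x=-\sqrt2\,p/(s+1)$ and $w=zp$, where $z=(s-1)/(s+1)$. For $|z|<1$, we can eliminate $p_+$ from $(y_+,p_+,f_+)=\Pi(u_+,zp_+,g_+)$, and obtain
\[ \begin{pmatrix}y_+\\ f_+\end{pmatrix}=\Psi(z)\begin{pmatrix}u_+\\ g_+\end{pmatrix},\qquad \Psi=\begin{pmatrix}\Psi_{11}&\Psi_{12}\\ \Psi_{21}&\Psi_{22}\end{pmatrix}. \]
Since $\Pi$ is unitary, $\Psi$ is analytic and $\|\Psi(z)\|\le1$. We take $F=\Psi_{11}$.

Fix $s>0$. Then $z$ is real, and the lower halves are related by $\Psi(z)^{\#}$. Write $\check\Psi_{ij}=\diag(\Psi_{ij},\Psi_{ij}^{\#})$. A nonzero vector $g$ in the kernel of $R^{-1}-\check\Psi_{22}$ would give a nonzero network signal with $u=0$ and $v=sx$. Stability would force $x=0$, contradicting well-posedness. So $T=(R^{-1}-\check\Psi_{22})^{-1}$ exists, and $G(s)=\check\Psi_{11}+\check\Psi_{12}T\check\Psi_{21}$. In blocks,
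\[ G_1(s)-F(z)=\Psi_{12}T_1\Psi_{21},\qquad G_2(s)=\Psi_{12}T_2\Psi_{21}^{\#}. \]
The $r\times r$ matrix $T_2$ is invertible. Otherwise $T$, and hence $T^{-1}$, would map a nonzero vector of $E_-$ into $E_-$, whereas the upper-right block $-\sinh\rho$ of $T^{-1}$ is invertible. If $G_2(s)=0$, Sylvester's inequality now gives $\Rank\Psi_{12}+\Rank\Psi_{21}\le r<2m$. One of these ranks is less than $m$, so $G_1(s)-F(z)$ is singular. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}, statement 3:} We construct a stable system that is diagonal at $m+1$ nearby real points, with a different phase at each. On a single channel, we pass to quadratures by the similarity $X\mapsto UXU^{-1}$, with $U=\frac1{\sqrt2}\bigl(\begin{smallmatrix}1&1\\ -\imath&\imath\end{smallmatrix}\bigr)$. Under it, $-\imath JM$ ranges over all real traceless $2\times2$ matrices, and $\diag(e^{\imath\theta},e^{-\imath\theta})$ becomes the rotation by $\theta$. Let $X$ be real and strictly triangular, and let $\lambda>0$. The one-mode LQSS with $S=I_2$, $N=\sqrt{2\lambda}\,I_2$ and $U(-\imath JM)U^{-1}=X/(2\lambda)$ is stable. In quadratures, its transfer function is
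\[ I-\frac{2\lambda}{s+\lambda}I-\frac{X}{(s+\lambda)^2}=\frac{s-\lambda}{s+\lambda}\Big(I+\frac{X}{\lambda^2-s^2}\Big). \]
Cascade $m+1$ such systems, with $\lambda=2,\ldots,m+2$ and upper triangular matrices $X$. The result is
\[ b(s)\begin{pmatrix}1&\tau(s)\\ 0&1\end{pmatrix},\qquad b(s)=\prod_{\lambda}\frac{s-\lambda}{s+\lambda},\qquad \tau(s)=\sum_{\lambda}\frac{c_\lambda}{\lambda^2-s^2}, \]
with arbitrary real coefficients $c_\lambda$. Lower triangular matrices give the transpose.

For an integer $\nu>m$, let $s_j=1+j/\nu$, $j=0,\ldots,m$. The Cauchy matrix $[1/(\lambda^2-s_j^2)]$ is invertible, so the real values $\tau(s_j)$ can be prescribed freely. Fix distinct angles $\theta_0,\ldots,\theta_m\in[0,\pi)$. We have
\[ \begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\theta2\\ 0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\theta2\\ 0&1\end{pmatrix}. \]
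So three such cascades in series can be made to equal $b(s_j)^3$ times the rotation by $\theta_j$ at every $s_j$. Put a copy of this system on each of $m$ channels. We obtain a stable LQSS with $3m(m+1)$ modes, whose transfer function $G^{(\nu)}$ satisfies
\[ G^{(\nu)}_1(s_j)=b(s_j)^3e^{\imath\theta_j}I_m,\qquad G^{(\nu)}_2(s_j)=0,\qquad j=0,\ldots,m. \]

Suppose that $q(G^{(\nu)})<2m$ for all $\nu$, and let $F^{(\nu)}$ be given by Lemma \ref{lem:schur}. With $z_j=(s_j-1)/(s_j+1)$, the matrix $F^{(\nu)}(z_j)$ has the eigenvalue $b(s_j)^3e^{\imath\theta_j}$. The Schwarz lemma gives $\|F^{(\nu)}(z_j)-F^{(\nu)}(0)\|\le2|z_j|$, which tends to zero as $\nu\to\infty$. Any limit point of the bounded sequence $F^{(\nu)}(0)$ is therefore an $m\times m$ matrix with the eigenvalues $b(1)^3e^{\imath\theta_j}$, $j=0,\ldots,m$. These $m+1$ numbers are distinct because $b(1)\ne0$, which is impossible. So $q(G^{(\nu)})\ge2m$ for some $\nu$, and Theorem \ref{thm:main} gives equality. $\blacksquare$

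\medskip
\noindent\textbf{Proof of Theorem \ref{thm:np}:} Call a matrix rational if its real and imaginary parts are rational. We first encode the existence of an invariant polarization in the value of $q(G)$, and then reduce 3-SAT \cite{gj79} to that question.

\emph{Step 1.} Let $H$ be any rational $2n\times2n$ matrix satisfying (\ref{eq:H2}), which means that $\Sigma JH$ is symmetric. We construct a minimal rational LQSS for which $q(G)=m$ if and only if $H$ has an invariant polarization. Take $m=2n$ and $S=\frac14\bigl(\begin{smallmatrix}5I&3I\\ 3I&5I\end{smallmatrix}\bigr)$. For each $x$ there is exactly one signal with $u,y\in E_+$. It has $u_+=-\frac43(Nx)_-$ and
\[ v=-J\big(\imath M+N^{\dag}\Theta N\big)x,\qquad \Theta=\begin{pmatrix}\frac12I&-\frac53I\\[.2em] 0&\frac12I\end{pmatrix}. \]
We shall choose $M$ and $N$ so that $v=Hx$.

For $x=\bar x$, put $t=(\Re x_+,\Im x_+)\in\mathbb R^{m}$, and write $-x^{\dag}(JH+H^{\dag}J)x=t^{\top}Qt$, with $Q$ real, rational and symmetric. A doubled-up $N$ is specified by giving $(Nx)_+=\alpha+\imath\beta$, where $\alpha,\beta\in\mathbb R^m$ are linear in $t$. We choose $2\beta-\alpha=t$ and $2\beta+\alpha=\frac34Qt$. Then $N$ is injective, and for $x=\bar x$,
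\[ (Nx)^{\dag}(\Theta+\Theta^{\dag})Nx=\tfrac43(2\beta-\alpha)^{\top}(2\beta+\alpha)=t^{\top}Qt . \]
Let $X=-JH-N^{\dag}\Theta N$. The matrix $\Sigma X=-\Sigma JH-N^{\top}\Sigma\Theta N$ is symmetric, so $X^{\dag}=\Sigma X^{\#}\Sigma$. Thus $X+X^{\dag}$ is Hermitian and doubled-up. Its quadratic form vanishes on self-conjugate vectors, so it is zero. It follows that $M=-\imath X$ is Hermitian and doubled-up, and this choice gives $v=Hx$.

The LQSS is minimal because $N$ is injective. For any polarization $L$, the space $K(\sG,L)$ is isomorphic to $\{x\in L:Hx\in L\}$. By (\ref{eq:rankK}), $q(G)\ge m$, with equality exactly when $H$ has an invariant polarization.

\emph{Step 2.} Take a 3-SAT formula with $c$ clauses and $\ell=3c$ occurrences of literals. We use the standard graph on these occurrences. Let $P'$ be the adjacency matrix that joins occurrences in the same clause, and $P''$ the one that joins complementary literals in different clauses. The formula is satisfiable if and only if the union of the two graphs has an independent set of size $c$. Put
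\[ P=(\ell+1)P'+P''+I . \]
The eigenvalues of $P'$ are $2$ and $-1$, with multiplicities $c$ and $2c$, and $\|P''+I\|\le\ell$. So $P$ has $c$ positive and $2c$ negative eigenvalues. By inspection of its $2\times2$ minors, a principal submatrix of $P$ is positive definite exactly when its index set is independent.

Let $n=2\ell$, and let $Y\subset\mathbb C^{2n}$ be spanned by the first $\ell$ and the last $\ell$ coordinate vectors. Then $Y$ is isotropic, $\mathbb C^{2n}$ is the $J$-orthogonal sum of $Y$ and $\bar Y$, and $\langle\cdot,\cdot\rangle$ has the matrix $\diag(I_\ell,-I_\ell)$ on $Y$. Let $\eta_1,\ldots,\eta_\ell\in Y$ have as coordinates the columns of $\frac12\bigl(\begin{smallmatrix}P+I\\ P-I\end{smallmatrix}\bigr)$. Their Gram matrix is $P$. By symmetric Gaussian elimination, compute a rational $J$-orthogonal basis $\eta_{\ell+1},\ldots,\eta_n$ of their $J$-orthogonal complement in $Y$. Exactly $2c$ of these further vectors are positive. Let $\eta'_1,\ldots,\eta'_n$ be the basis of $\bar Y$ with $\omega(\eta_i,\eta'_j)=\delta_{ij}$, and define
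\[ H\eta_j=j\,\eta_j,\qquad H\eta'_j=-j\,\eta'_j,\qquad j=1,\ldots,n. \]
This rational matrix satisfies (\ref{eq:H2}) and has simple eigenvalues. Its invariant isotropic subspaces of dimension $n$ are therefore
\[ L_{\mathcal I}=Y_{\mathcal I}\oplus\Span\{\eta'_j:j\notin\mathcal I\},\qquad Y_{\mathcal I}=\Span\{\eta_i:i\in\mathcal I\},\qquad \mathcal I\subseteq\{1,\ldots,n\}. \]
The conjugate of the second summand is the $J$-orthogonal complement of $Y_{\mathcal I}$ in $Y$. Hence $L_{\mathcal I}$ is positive if and only if $Y_{\mathcal I}$ is positive and this complement is negative, that is, if and only if $Y_{\mathcal I}$ is positive and has dimension $\ell=3c$. A positive $Y_{\mathcal I}$ contains at most $c$ of the first $\ell$ basis vectors and at most $2c$ of the others, and the $2c$ positive ones among the others can always be included. So an invariant polarization exists exactly when $P$ has a positive definite principal submatrix of size $c$, that is, when the formula is satisfiable. Both steps take polynomial time. $\blacksquare$

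\begin{thebibliography}{99}

\bibitem{gjn10} J.~E. Gough, M.~R. James, and H.~I. Nurdin, ``Squeezing components in linear quantum feedback networks,'' \emph{Phys. Rev. A}, vol.~81, 023804, 2010.

\bibitem{jnp08} M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

\bibitem{gp15} S.~Grivopoulos and I.~Petersen, ``A realization method for transfer functions of linear quantum stochastic systems using static networks for input/output processing and feedback,'' arXiv:1511.04516, 2015.

\bibitem{njd09} H.~I. Nurdin, M.~R. James, and A.~C. Doherty, ``Network synthesis of linear dynamical quantum stochastic systems,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009. arXiv:0806.4448.

\bibitem{nur10a} H.~I. Nurdin, ``Synthesis of linear quantum stochastic systems via quantum feedback networks,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010. arXiv:0905.0802.

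\bibitem{nur10b} H.~I. Nurdin, ``On synthesis of linear quantum stochastic systems by pure cascading,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010. arXiv:1003.3667.

\bibitem{pet11} I.~R. Petersen, ``Cascade cavity realization for a class of complex transfer functions arising in coherent quantum feedback control,'' \emph{Automatica}, vol.~47, 2011.

\bibitem{ngp16} H.~I. Nurdin, S.~Grivopoulos, and I.~R. Petersen, ``The transfer function of generic linear quantum stochastic systems has a pure cascade realization,'' \emph{Automatica}, vol.~69, 2016. arXiv:1509.05537.

\bibitem{gnp16} S.~Grivopoulos, H.~I. Nurdin, and I.~R. Petersen, ``On transfer function realizations for linear quantum stochastic systems,'' arXiv:1609.01843, 2016.

\bibitem{wol08} M.~M. Wolf, ``Not-so-normal mode decomposition,'' \emph{Phys. Rev. Lett.}, vol.~100, 070505, 2008.

\bibitem{bra05} S.~L. Braunstein, ``Squeezing as an irreducible resource,'' \emph{Phys. Rev. A}, vol.~71, 055801, 2005.

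\bibitem{gw09} J.~E. Gough and S.~Wildfeuer, ``Enhancement of field squeezing using coherent feedback,'' \emph{Phys. Rev. A}, vol.~80, 042107, 2009.

\bibitem{zv21} S.~Zippilli and D.~Vitali, ``Dissipative engineering of Gaussian entangled states in harmonic lattices with a single-site squeezed reservoir,'' \emph{Phys. Rev. Lett.}, vol.~126, 020402, 2021.

\bibitem{ans26} K.~Ansari, ``Maximal-rank squeezing from rank-one quenches: An exact spectral-reachability theorem for Gaussian bosonic systems,'' arXiv:2608.21434, 2026.

\bibitem{lpm24} J.~Landgraf, V.~Peano, and F.~Marquardt, ``Automated discovery of coupled mode setups,'' arXiv:2404.14887, 2024.

\bibitem{san61} I.~W. Sandberg, ``Synthesis of $N$-port active RC networks,'' \emph{Bell Syst. Tech. J.}, vol.~40, 1961.

\bibitem{rzbb94} M.~Reck, A.~Zeilinger, H.~J. Bernstein, and P.~Bertani, ``Experimental realization of any discrete unitary operator,'' \emph{Phys. Rev. Lett.}, vol.~73, pp.~58--61, 1994.

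\bibitem{av73} B.~D.~O. Anderson and S.~Vongpanitlerd, \emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}. Prentice-Hall, 1973.

\bibitem{am02} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.

\bibitem{gz15} J.~E. Gough and G.~Zhang, ``On realization theory of quantum linear systems,'' \emph{Automatica}, vol.~59, 2015. arXiv:1311.1375.

\bibitem{zgpg18} G.~Zhang, S.~Grivopoulos, I.~R. Petersen, and J.~E. Gough, ``The Kalman decomposition for linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018. arXiv:1606.05719.

\bibitem{lg17} M.~Levitt and M.~Gu\c{t}\u{a}, ``Identification of single-input-single-output quantum linear systems,'' \emph{Phys. Rev. A}, vol.~95, 2017. arXiv:1608.01227.

\bibitem{lr95} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

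\bibitem{wd05} H.~M. Wiseman and A.~C. Doherty, ``Optimal unravellings for feedback control in linear quantum systems,'' \emph{Phys. Rev. Lett.}, vol.~94, 070405, 2005.

\bibitem{gj79} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}

\end{document}
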